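# Sharp Order of the Shallow Ritz Method for Curved Boundary and Interior Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one dimension, a shallow ReLU network resolves a layer of width $\varepsilon$ with a number of neurons independent of $\varepsilon$. This paper determines what replaces that fact on smooth domains in dimension $d\ge2$, for smooth layers with a strictly monotone leading profile. In each of the following cases, for small $\varepsilon$, the best relative $H^1$ error with $n$ free ReLU$^k$ neurons lies between constant multiples of $\min\{1,(n\varepsilon^\kappa)^{-k}\}$.

- For a closed interior layer, $\kappa=d-1$.
- For a layer on a positively curved boundary, $\kappa=(d-1)/2$.
- For a layer on a boundary with $d_-\ge1$ negative principal curvatures somewhere and at least $d_+=d-1-d_-$ positive ones everywhere, $\kappa=d_-+d_+(\frac12+\frac1{4k})$.

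Thus ReLU networks have the exponents $1$, $7/4$ and $2$ on a ball, a solid torus and a spherical shell in $\mathbb R^3$. The lower bounds place no restriction on the weights or the hyperplanes.

## 1. Introduction

Cai, Doktorova, Falgout and Herrera [1, 2] developed a shallow Ritz method that moves the breakpoints of a one-dimensional ReLU network at cost $\mathcal O(n)$ per iteration. One of their tests has the solution $\tanh((x^2-\frac14)/\varepsilon)$, up to a constant. With 32 breakpoints, the relative $H^1$ error stays between $0.067$ and $0.090$ while $\varepsilon^2$ falls from $10^{-2}$ to $10^{-6}$. Further one-dimensional results on layers appear in [3, 14], and [2] closes by proposing an extension to higher dimensions.

Any such extension depends on how many neurons a curved layer requires. This paper answers that question up to constants, uniformly in the width $n$ and in $\varepsilon$. For the smooth monotone layers of Definition 2.1, the best relative error of a ReLU network is comparable to $\min\{1,(n\varepsilon^\kappa)^{-1}\}$, with the following exponents.

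| Location of the layer | $d=2$ | $d=3$ |
|---|---|---|
| Positively curved boundary | $1/2$ | $1$ |
| Boundary with a saddle point, and with a positive principal curvature at every point | – | $7/4$ |
| Boundary with a point where all principal curvatures are negative | $1$ | $2$ |
| Closed interior curve or surface | $1$ | $2$ |

Theorem 2.3 treats all dimensions and all powers of ReLU. In particular, the test function of [2], with $x^2$ replaced by $|x|^2$, needs $\varepsilon^{-(d-1)}$ neurons in order of magnitude, however the network is trained.

Most sharp results for shallow networks concern the worst function in a smoothness class [10, 18, 20]. Yang and Shi [21] show that the geometry of a convex domain affects such rates under weighted coefficient constraints. Those lower bounds do not apply to a prescribed function. Lower bounds for individual radial functions are known in $L^2$ [6, 7, 12], and the cost of curved edges in a fixed ridgelet system is known from [4]. To our knowledge, neither the joint law in $(n,\varepsilon)$ nor its dependence on the signs of the curvatures has been established before.

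The main difficulty is cancellation. Hyperplanes may cluster and coefficients may be arbitrarily large, so stability estimates that depend on the separation of the neurons [8] are unavailable. Theorem 4.1 gives an inverse inequality whose constant depends on the network only through $n$. It plays the role of Petrushev's Bernstein inequality for free knot splines [13].

Several tools are classical. We use the moment conditions of the Radon transform and their Chebyshev form [9, 11], the sampling of slopes used for linograms [5], and the parabolic decomposition of [15].

Section 2 states the results, and Section 3 proves the upper bounds. Section 4 proves the inverse inequalities, from which Section 5 derives the lower bounds. A ridge expansion on paraboloids is deferred to Appendix A.

## 2. Shallow Ritz Method for Singularly Perturbed Problems

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected domain with $C^\infty$ boundary. Consider

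$$-\varepsilon^2\Delta u+ru=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{2.1}$$

where $r,f\in C^\infty(\overline\Omega)$ and $r>0$ on $\overline\Omega$. For a fixed $\gamma>0$, the penalized Ritz functional is

$$J(v)=\frac12\int_\Omega\big(\varepsilon^2|\nabla v|^2+rv^2\big)-\int_\Omega fv+\frac{\gamma\varepsilon}2\int_{\partial\Omega}v^2 .$$

Fix an integer $k\ge1$. Let $\sigma_k(t)=\max\{0,t\}^k/k!$, let $\sigma_0$ be the Heaviside function, and set

$$\mathcal M_n=\Big\{\sum_{j=1}^nc_j\sigma_k(\omega_j\cdot x-b_j):\ |\omega_j|=1,\ b_j,c_j\in\mathbb R\Big\},\qquad \mathcal M_0=\{0\}.$$

Adding a polynomial of degree $k$ costs only a bounded number of neurons. Write $|v|_1=\|\nabla v\|_{L^2(\Omega)}$, and define the scaled energy norm by

$$\|v\|_\varepsilon^2=\varepsilon|v|_1^2+\varepsilon^{-1}\|v\|^2_{L^2(\Omega)}.$$

Throughout, $\langle z\rangle=(1+|z|^2)^{1/2}$, and $\mathcal S$ is the Schwartz space with norms $\|F\|_{(M)}=\max_{|\alpha|\le M}\sup\langle z\rangle^M|\partial^\alpha F|$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $\varepsilon$, the scale $h$ used below, or the network. We set

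$$p=\frac2{2k+1},\qquad m_0=(k+1)(d+2).$$

Let $\Gamma$ be either $\partial\Omega$ or a smooth compact hypersurface without boundary inside $\Omega$. Let $\rho\in C^\infty(\mathbb R^d)$ vanish in $\overline\Omega$ exactly on $\Gamma$, with $\nabla\rho\ne0$ there. If $\Gamma=\partial\Omega$, take $\rho>0$ in $\Omega$.

**Definition 2.1.** A family $u_\varepsilon$, $0<\varepsilon\le1$, has a *layer along* $\Gamma$ if

$$u_\varepsilon(x)=s_\varepsilon(x)+W_\varepsilon\big(x,\rho(x)/\varepsilon\big),\qquad W_\varepsilon(x,T)=-\int_T^\infty V_\varepsilon(x,S)\,dS,$$

and the following hold.

1. The functions $s_\varepsilon$ are bounded in $C^{m_0}(\overline\Omega)$.
2. The functions $V_\varepsilon$ are bounded in $\mathcal S(\mathbb R^{d+1})$ and converge there to $V_0$ as $\varepsilon\to0$.
3. $V_0(x,T)\ne0$ for $x\in\Gamma$ and all $T$. If $\Gamma=\partial\Omega$, this is required only for $T\ge0$.

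Such a family has $|u_\varepsilon|_1\asymp\varepsilon^{-1/2}$. An example is $\tanh(\rho/\varepsilon)$.

**Lemma 2.2.** *If $f$ has no zero on $\partial\Omega$, then the solution of (2.1) and the minimizer of $J$ over $H^1(\Omega)$ both have a layer along $\partial\Omega$.*

*Proof.* This is the Vishik–Lyusternik expansion [19]. Near $\partial\Omega$, let $\rho$ be the distance to the boundary, $z$ the nearest boundary point, and $T=\rho/\varepsilon$. To any order, the solution is a smooth outer expansion beginning with $f/r$, plus cut-off correctors $\varepsilon^jP_j(z,T)e^{-\sqrt{r(z)}\,T}$ with $P_j$ polynomial in $T$. If enough terms are taken, the energy estimate and elliptic regularity bound the remainder in $C^{m_0}$. Finally, $P_0=-f/r$ for (2.1), and $P_0=-\gamma f/(r(\gamma+\sqrt r))$ for $J$. ∎

Principal curvatures of $\partial\Omega$ are taken positive for a ball. For $d_++d_-=d-1$, put

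$$\kappa(d_-)=d_-+d_+\Big(\frac12+\frac1{4k}\Big).$$

**Theorem 2.3.** *Let $u_\varepsilon$ have a layer along $\Gamma$, and assume one of the following.*

*(a) $\Gamma\subset\Omega$. Set $\kappa=d-1$.*

*(b) $\Gamma=\partial\Omega$ has $d_-\ge1$ negative principal curvatures at some point, and at least $d_+=d-1-d_-$ positive ones at every point. Set $\kappa=\kappa(d_-)$.*

*(c) $\Gamma=\partial\Omega$ has only positive principal curvatures. Set $\kappa=(d-1)/2$.*

*Then there are $c,C,\varepsilon_0>0$ such that, for all $n\ge1$ and $\varepsilon\le\varepsilon_0$,*

$$c\min\{1,(n\varepsilon^\kappa)^{-k}\}\le\varepsilon^{1/2}\inf_{v\in\mathcal M_n}|u_\varepsilon-v|_1\le\inf_{v\in\mathcal M_n}\|u_\varepsilon-v\|_\varepsilon\le C(n\varepsilon^\kappa)^{-k}.$$

*In particular,*

$$\inf_{v\in\mathcal M_n}\frac{|u_\varepsilon-v|_1}{|u_\varepsilon|_1}\asymp\min\{1,(n\varepsilon^\kappa)^{-k}\}.$$

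The upper bounds are Propositions 3.3, 3.5 and 3.6. The lower bounds are Propositions 5.1 and 5.2.

**Corollary 2.4.** *Let $f$ have no zero on $\partial\Omega$, and assume (b) or (c). Then, for small $\varepsilon$ and $n\ge\varepsilon^{-\kappa}$,*

$$\inf_{\mathcal M_n}J-\min_{H^1(\Omega)}J\asymp\varepsilon\,(n\varepsilon^\kappa)^{-2k}.$$

*Proof.* Let $u$ minimize $J$. The trace inequality $\|w\|_{L^2(\partial\Omega)}\lesssim\|w\|_\varepsilon$ gives $J(v)-J(u)\asymp\varepsilon\|v-u\|_\varepsilon^2$. Apply Lemma 2.2 and Theorem 2.3. ∎

## 3. Upper Bounds

This section expands a layer into ridge functions and replaces their profiles by splines. Define

$$[f]_h=\sup_{n\ge0}\,(n+1)^k\inf_{v\in\mathcal M_n}\|f-v\|_h .$$

The goal is $[u_\varepsilon]_\varepsilon\lesssim\varepsilon^{-k\kappa}$. Note that $[f]_\varepsilon\le\max\{h/\varepsilon,\varepsilon/h\}^{1/2}[f]_h$.

### 3.1. Sums of Ridge Functions

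Let $A\in C^{k+1}$ be supported in $[-1,1]$. For each $q\ge0$, there is a spline $A_q$ of degree $k$, supported in $[-2,2]$ and with at most $q$ simple knots, such that

$$\|A-A_q\|_{W^{1,\infty}}\lesssim(q+1)^{-k}\|A\|_{C^{k+1}}. \tag{3.1}$$

Take $A_q=0$ for small $q$ and a quasi-interpolant otherwise. If the moments of $A$ of order less than $d$ vanish, a correction by $d$ fixed splines gives $A_q$ the same property. A ridge function with profile $A_q$ belongs to $\mathcal M_q$.

The second part of the next lemma is a known type of estimate [17].

**Lemma 3.1.** *For a series converging in $H^1(\Omega)$,*

$$\Big[\sum_jf_j\Big]_h^{1/(k+1)}\le\sum_j[f_j]_h^{1/(k+1)}. \tag{3.2}$$

*Moreover, $[s]_1\lesssim\|s\|_{C^{m_0}(\overline\Omega)}$.*

*Proof.* Let $\pi_j$ be proportional to $[f_j]_h^{1/(k+1)}$, with sum one. Give $f_j$ a total of $\lceil(n+1)\pi_j\rceil-1$ neurons. At most $n$ neurons are used, and the triangle inequality gives (3.2).

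Extend $s$ to a periodic $C^{m_0}$ function. Its Fourier coefficients are $\mathcal O(\langle\xi\rangle^{-m_0}\|s\|_{C^{m_0}})$. By (3.1), a plane wave of frequency $\xi$ has $[\,\cdot\,]_1\lesssim\langle\xi\rangle^{k+1}$. Now apply (3.2). ∎

Since $k\kappa\ge\frac12$, terms bounded in $C^{m_0}$ can be discarded in the rest of this section. Write $x=(y,t)$ and $y=(y',y'')\in\mathbb R^{d_+}\times\mathbb R^{d_-}$.

**Lemma 3.2.** *Fix $\chi\in C_c^\infty(\mathbb R^{d-1})$. For $0<h\le1$, let*

$$f=\sum_j\chi(y)\,F_j\Big(\frac{y''-z_j''}{\sqrt h},\frac{t-\ell_j(y)}h\Big),$$

*where the $\ell_j$ are affine and each $F_j\in\mathcal S$ has spectrum in $1\le|\tau|\le4$ in its last variable. Then, for some $M_0=M_0(d,k)$,*

$$[f]_h\lesssim h^{d_-/4-kd_-/2}\Big(\sum_j\langle\nabla\ell_j\rangle^p\|F_j\|_{(M_0)}^p\Big)^{1/p}.$$

*In particular, if the sum is $\mathcal O(h^{-(d-1)/2})$, then $[f]_h\lesssim h^{-k\kappa(d_-)}$.*

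*Proof.* Choose $R$ with $|y|_\infty\le R$ on $\Omega$ and on $\operatorname{supp}\chi$. Let $c=1/(2R)$, and let $\theta$ run over $ch\mathbb Z^{d-1}$.

Consider one term of $f$. Take its Fourier transform in $t/h$, and expand in $y$ in a Fourier series of period $2\pi/(c|\tau|)>2R$. On $\Omega$, the term then equals $\sum_\theta G_\theta((t+\theta\cdot y)/h)$, where

$$\widehat G_\theta(\tau)=\Big(\frac{c|\tau|}{2\pi}\Big)^{d-1}\int\chi(y)\,\widehat F\Big(\frac{y''-z''}{\sqrt h},\tau\Big)e^{-\mathrm i\tau(\ell(y)+\theta\cdot y)/h}\,dy .$$

Put $\Delta=\theta+\nabla\ell$, substitute $y''=z''+\sqrt h\,Y$, and integrate by parts. For any prescribed $M$, a suitable translate of $G_\theta$ then has $\|\cdot\|_{(M)}$-norm at most

$$Ch^{d_-/2}\big(1+|\Delta'|/h+|\Delta''|/\sqrt h\big)^{-M}\|F\|_{(M_0)}.$$

The same holds for its $d$-th antiderivative, because the spectrum avoids zero. Multiply that antiderivative by a unit-scale partition of unity, and differentiate $d$ times. Collecting all terms of $f$ gives

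$$f=\sum_{\theta}\sum_{l\in\mathbb Z}A_{\theta l}\Big(\frac{t+\theta\cdot y}h-l\Big),$$

where $A_{\theta l}$ is supported in $[-1,1]$ and has $d$ vanishing moments. Set $a_{\theta l}=\langle\theta\rangle\|A_{\theta l}\|_{C^{k+1}}$. Since $p<1$,

$$S:=\sum a_{\theta l}^p\lesssim h^{pd_-/2-d_-/2}\sum_j\langle\nabla\ell_j\rangle^p\|F_j\|^p_{(M_0)}.$$

Next, let $B_{\theta l}$ be any functions supported in $[-2,2]$ with $d$ vanishing moments, and put $B_\theta=\sum_lB_{\theta l}(\cdot-l)$. Plancherel's theorem in $t$ and Parseval's identity in $y$ give

$$\Big\|\sum_\theta B_\theta\Big(\frac{t+\theta\cdot y}h\Big)\Big\|^2_{L^2(\Omega)}\lesssim h\sum_\theta\int(1+|\tau|^{-1})^{d-1}|\widehat B_\theta|^2\,d\tau\lesssim h\sum_{\theta,l}\|B_{\theta l}\|_{L^2}^2 .$$

The last step uses the compactly supported $d$-th antiderivatives of the $B_{\theta l}$.

Give $A_{\theta l}$ a total of $q_{\theta l}=\lceil(n+1)a_{\theta l}^p/S\rceil-1$ knots. Apply the last inequality to the errors in (3.1) and to their derivatives. The squared error in $\|\cdot\|_h$ is at most

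$$C\sum a_{\theta l}^2(q_{\theta l}+1)^{-2k}\le C(n+1)^{-2k}S^{2/p}.$$

This proves the estimate. ∎

### 3.2. Arbitrary Layers

A *chart* is a box $U=\{|y|<2r_0,\ |t|<2r_0\}$ in Euclidean coordinates centered on $\Gamma$, in which

$$\rho=\lambda(x)\,(t-\varphi(y)),\qquad\lambda>0,\quad\varphi(0)=0,\quad\nabla\varphi(0)=0 .$$

Let $\ell_z$ be the tangent affine function of $\varphi$ at $z$. Away from $\Gamma$, $u_\varepsilon$ is bounded in $C^{m_0}$. Hence it suffices to treat the product $w$ of $W_\varepsilon(x,\rho/\varepsilon)$ with a cutoff supported in $\{|y|,|t|<r_0\}$.

Suppose $F(y,T)$ is bounded in $\mathcal S$ and supported in $|y|\le r_0$. A partition of unity on a lattice of spacing $c\sqrt h$ gives

$$F\Big(y,\frac{t-\varphi(y)}h\Big)=\sum_zf_z(Y_z,T_z),\qquad Y_z=\frac{y-z}{\sqrt h},\quad T_z=\frac{t-\ell_z(y)}h. \tag{3.3}$$

There are $\mathcal O(h^{-(d-1)/2})$ terms, each supported in $|Y|\le1$. They are bounded in $\mathcal S$, because $(\varphi-\ell_z)/h$ has bounded $Y$-derivatives there. Their spectrum in $T$ lies within that of $F$.

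**Proposition 3.3.** *Every layer satisfies $[u_\varepsilon]_\varepsilon\lesssim\varepsilon^{-k(d-1)}$.*

*Proof.* In the variables $y$ and $s=t-\varphi(y)$, Definition 2.1 gives

$$\|\partial_s^{1+j+l}(s^j\partial_y^\alpha w)\|_{L^1(ds)}\lesssim\varepsilon^{-l}.$$

Hence $|\partial_\xi^j\partial_y^\alpha\widehat w(y,\xi)|\lesssim|\xi|^{-1-j}\langle\varepsilon\xi\rangle^{-M}$ for every $M$.

A dyadic decomposition in $\xi$ writes $w$ as a term bounded in $C^{m_0}$ plus $\sum_hF_h(y,s/h)$, with $h=1,\frac12,\frac14,\dots$. Each $F_h$ has spectrum in $1\le|\tau|\le4$ and Schwartz norms $\mathcal O(\langle\varepsilon/h\rangle^{-M})$. By (3.3) and Lemma 3.2 with $d_-=d-1$,

$$[F_h(y,s/h)]_\varepsilon\lesssim\max\{h/\varepsilon,\varepsilon/h\}^{1/2}\,h^{-k(d-1)}\langle\varepsilon/h\rangle^{-M}.$$

Since $k(d-1)>\frac12$, summation by (3.2) completes the proof. ∎

### 3.3. Boundaries with Convex Directions

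A boundary layer has to be matched on one side only. The following lemma, proved in Appendix A, exploits this freedom.

**Lemma 3.4.** *Let $d_+\ge1$, $M\in\mathbb N$, and $\mathcal P=\{T\ge c|Y'|^2-C\}$ with $c>0$. Uniformly for $f$ in a bounded subset of $\mathcal S(\mathbb R^d)$, there is an expansion*

$$f(Y,T)=\sum_{j\ge1}F_j(Y'',T+\theta_j\cdot Y')\ \text{ on }\mathcal P,\qquad\langle\theta_j\rangle^M\|F_j\|_{(M)}\lesssim j^{-M},$$

*where $F_j\in\mathcal S$ and all moments of $F_j$ in its last variable vanish.*

For a boundary layer, we may cut off $W_\varepsilon$ for $T\le-1$, which makes it bounded in $\mathcal S$. Then (3.3) applies to $w$ with $h=\varepsilon$.

**Proposition 3.5.** *If $\partial\Omega$ has at least $d_+\ge1$ positive principal curvatures everywhere, then a layer along $\partial\Omega$ satisfies $[u_\varepsilon]_\varepsilon\lesssim\varepsilon^{-k\kappa(d_-)}$.*

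*Proof.* Choose $y'$ along positive principal directions. In a small enough chart, $|\ell_z|\le r_0/2$ and

$$\varphi(y)-\ell_z(y)\ge c|y'-z'|^2-C|y''-z''|^2 .$$

So $\Omega\cap U\cap\{|Y_z''|\le2\}$ lies in a fixed set $\mathcal P$. Expand each $f_z$ by Lemma 3.4, with $M$ large, and multiply the profiles by a cutoff in $Y''$. Let $\chi(y)$ and $\chi_1(t)$ be chart cutoffs equal to one for $|y|\le r_0$ and $|t|\le r_0$. Then, on all of $\Omega$,

$$w=\chi_1(t)\,\chi(y)\sum_{z,j}F_{zj}(Y_z'',T_z+\theta_{zj}\cdot Y_z').$$

Where $\chi\ne0$ and $\chi_1\ne1$, we have $|T_z|\gtrsim\varepsilon^{-1}$ and $|Y_z|\lesssim\varepsilon^{-1/2}$. There, $|\theta_{zj}|+|T_z+\theta_{zj}\cdot Y_z'|\gtrsim\varepsilon^{-1/2}$. Dropping $\chi_1$ therefore changes $w$ by a term bounded in $C^{m_0}$.

Split each $F_{zj}$ into pieces with spectrum $2^l\le|\tau|\le2^{l+2}$, $l\in\mathbb Z$. The $l$-th pieces have the form required in Lemma 3.2, with $h=2^{-l}\varepsilon$. Their rescaled profiles have norms $\mathcal O(2^{-M_1|l|}\|F_{zj}\|_{(M)})$, where $M_1\to\infty$ as $M\to\infty$. This follows from smoothness for $l\ge0$ and from the vanishing moments for $l<0$.

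The pieces with $h>1$ sum to a term bounded in $C^{m_0}$. For $h\le1$, Lemma 3.2 bounds $[\,\cdot\,]_\varepsilon$ of the $l$-th sum by $C2^{|l|/2-M_1|l|}h^{-k\kappa(d_-)}$. Now apply (3.2). ∎

**Proposition 3.6.** *In case (c), $[u_\varepsilon]_\varepsilon\lesssim\varepsilon^{-k(d-1)/2}$.*

*Proof.* The domain is uniformly convex, so $T_z\ge c|Y_z|^2$ on all of $\Omega$. Lemma 3.4 with $d_-=0$ and a partition of unity for the profiles give

$$w=\sum_{j\ge1}\sum_{l\in\mathbb Z}w_{jl},\qquad w_{jl}=\sum_zA_{zjl}(T_z+\theta_{zj}\cdot Y_z-l).$$

Here $A_{zjl}$ is supported in $[-1,1]$, and $\|A_{zjl}\|_{C^{k+1}}\lesssim(j\Lambda)^{-M}$ with $\Lambda=\langle\theta_{zj}\rangle\langle l\rangle$.

On the paraboloid, $|T+\theta_{zj}\cdot Y-l|\le2$ forces $\langle(Y,T)\rangle\lesssim\Lambda^2$. Use $q$ knots for each $z$ in (3.1). For large $M$, each error and its $(Y,T)$-gradient are bounded by

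$$C(q+1)^{-k}(j\langle l\rangle)^{-2(k+1)}\langle(Y_z,T_z)\rangle^{-d-1}.$$

The sum over $z$ of the last factor is bounded and has integral $\mathcal O(\varepsilon)$. There are $\mathcal O(\varepsilon^{-(d-1)/2})$ points $z$. Hence $[w_{jl}]_\varepsilon\lesssim\varepsilon^{-k(d-1)/2}(j\langle l\rangle)^{-2(k+1)}$, and (3.2) applies. ∎

## 4. Inverse Inequalities

This section bounds local averages of the coefficients of a network by its derivatives. To $v=\sum c_j\sigma_k(\omega_j\cdot x-b_j)$, associate the measure

$$\mu_v=\sum_jc_j\big(\delta_{(\omega_j,b_j)}+(-1)^{k+1}\delta_{(-\omega_j,-b_j)}\big)\quad\text{on }\mathbb R^{d+1}.$$

Set $m=k(d+4)+2d+1$. For a measure $\mu$ and the cubes $Q$ of a grid of side $h$, define

$$S_Q(\mu)=\sup\big\{|\langle\mu,\phi\rangle|:\operatorname{supp}\phi\subset3Q,\ |\partial^\alpha\phi|\le h^{-|\alpha|}\text{ for }|\alpha|\le m\big\},$$

$$N_h(\mu)=\Big(\sum_QS_Q(\mu)^p\Big)^{1/p}.$$

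Since $p<1$, $N_h^p$ is subadditive. By a partition of unity, $N_h$ grows by at most a constant factor under multiplication by a smooth cutoff, a smooth change of variables on a compact set, or a change of $h$ by a bounded factor.

**Theorem 4.1.** *Let $\Omega'$ be bounded and open, and let $\chi\in C_c^\infty(\mathbb R^{d+1})$. Assume that the hyperplane $\omega\cdot x=b$ meets $\Omega'$ whenever $(\omega,b)\in\operatorname{supp}\chi$ and $|\omega|=1$. Then, for all $v\in\mathcal M_n$ and $0<h\le1$,*

$$N_h(\chi\mu_v)\le C\,n^k\,h^{1/2-k}\,\|\nabla v\|_{L^2(\Omega')},$$

*where $C$ depends only on $d$, $k$, $\chi$ and $\Omega'$.*

The proof transfers $\mu_v$ to a torus, where $v$ determines the Fourier coefficients in a cone. The atomic structure then controls the other coefficients.

### 4.1. Fourier Coefficients in a Cone

Let $B_R$ be the ball of radius $R$ about the origin, and let $|x_0|\le\frac16$. Write

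$$\omega_i=2\cos y_i\quad(1\le i\le d),\qquad b-\omega\cdot x_0=\cos s .$$

Consider the measure $\omega_d\,\big(1-(b-\omega\cdot x_0)^2\big)_+^{k-1/2}\mu_v$, where $\omega_d$ is the last component of $\omega$. Divide each of its atoms equally among the $2^{d+1}$ corresponding points $(y,s)$. This gives a measure $\nu_{x_0}$ with $\mathcal O(n)$ atoms on $\mathbb T^{d+1}=(\mathbb R/2\pi\mathbb Z)^{d+1}$.

On $O=\{|\omega|<\frac32,\ |b|<\frac14\}$, each branch of this change of variables is a diffeomorphism. The factor $(1-(b-\omega\cdot x_0)^2)^{k-1/2}$ is smooth and positive there. Both statements are uniform in $x_0$. Let

$$\mathcal C=\{(\eta,\tau)\in\mathbb Z^d\times\mathbb Z:\ |\tau|\ge\|\eta\|_{\ell^1}+2k\}.$$

**Lemma 4.2.** *For $(\eta,\tau)\in\mathcal C$, there is a distribution $K_{\eta\tau}$, supported in $\overline{B_1}$ and independent of $v$, such that $\widehat\nu_{x_0}(\eta,\tau)=(K_{\eta\tau}*\partial_dv)(x_0)$. Uniformly in $\eta$,*

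$$\sum_\tau\langle\tau\rangle^{-2k}\|K_{\eta\tau}*f\|^2_{L^2(B_{1/6})}\lesssim\|f\|^2_{L^2(B_2)},\qquad\sum_\tau|K_{\eta\tau}*f(x_0)|\lesssim\|f\|_{C^{d+k+2}(B_2)}. \tag{4.1}$$

*Proof.* Let $\mathsf T_j$ be the Chebyshev polynomials, and put

$$Y(\omega)=\prod_i\mathsf T_{|\eta_i|}(\omega_i/2),\qquad G_\tau(b)=(1-b^2)_+^{k-1/2}\,\mathsf T_{|\tau|}(b).$$

Let $\widetilde Y(\omega)=(-1)^\tau Y(\omega)+(-1)^kY(-\omega)$. Then

$$\widehat\nu_{x_0}(\eta,\tau)=\sum_jc_j\,\omega_{j,d}\,\widetilde Y(\omega_j)\,G_\tau(\omega_j\cdot x_0-b_j).$$

Moreover,

$$\widehat G_\tau(\xi)=\int_0^\pi E_\xi(s)\cos(\tau s)\,ds,\qquad E_\xi(s)=\sin^{2k}(s)\,e^{-\mathrm i\xi\cos s}.$$

Thus $\widehat G_\tau$ has the parity of $\tau$ and vanishes at zero to order at least $|\tau|-2k\ge\deg\widetilde Y$. Define

$$\widehat K_{\eta\tau}(\xi\omega)=\widetilde Y(\omega)(\mathrm i\xi)^k\widehat G_\tau(\xi),\qquad\xi\in\mathbb R,\quad|\omega|=1 .$$

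Each homogeneous part of $\widetilde Y$ has a degree $l\equiv\tau+k\pmod 2$. So $\xi^{k-l}\widehat G_\tau(\xi)$ is even and entire of exponential type one. Hence $\widehat K_{\eta\tau}$ is entire on $\mathbb C^d$ and bounded by $C\langle z\rangle^Ce^{|\operatorname{Im}z|}$. The Paley–Wiener–Schwartz theorem gives the support.

The projection of $K_{\eta\tau}$ onto the direction $\omega$ is $\widetilde Y(\omega)G_\tau^{(k)}$. Also $G_\tau^{(k)}*\sigma_{k-1}=G_\tau$. This proves the identity.

Finally, $|\widetilde Y|\le2$ on the sphere. Integrating by parts $k$ times, each time losing at most two powers of $\sin s$, gives $\|E_\xi\|_{H^{-k}(\mathbb T)}\lesssim|\xi|^{-k}$. Also $\|E_\xi\|_{H^1(\mathbb T)}\lesssim\langle\xi\rangle$. Therefore

$$\sum_\tau\langle\tau\rangle^{-2k}|\xi|^{2k}|\widehat G_\tau(\xi)|^2\lesssim1,\qquad\sum_\tau|\widehat G_\tau(\xi)|\lesssim\langle\xi\rangle .$$

Cut $f$ off outside $B_{3/2}$. Then (4.1) follows from Plancherel's theorem and Fourier inversion. ∎

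### 4.2. Atomic Measures

Let $\chi_0$ be an even smooth cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. For $h\le1$, let $P_h$ be the Fourier multiplier with symbol

$$1-\chi_0\big(h\tau/(A\langle h\eta\rangle)\big).$$

On its support, $|\tau|\ge A\langle\eta\rangle$. So the symbol is supported in $\mathcal C$ when $A\ge d+2k$.

Two elementary constructions will be used.

First, given $q\ge1$ real numbers and $0<\zeta<1$, there is a smooth function $w$, equal to one at these numbers, with

$$0\le w\le1,\qquad|\operatorname{supp}w|\lesssim\zeta,\qquad|w^{(l)}|\lesssim(q/\zeta)^l. \tag{4.2}$$

To obtain it, mollify the indicator of their $(2\zeta/q)$-neighborhood.

Second, if $\|\phi\|_{C^m}\le1$, then differences of mollifications of order $m$ give

$$\phi=\sum_{j\ge0}\phi_j,\qquad\|\phi_j\|_{C^l}\lesssim2^{j(l-m)}\quad(l\ge0), \tag{4.3}$$

with $\phi_j$ smooth and supported within distance one of $\operatorname{supp}\phi$.

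**Lemma 4.3.** *Let $2\pi/h\ge7$ be an integer, and let $\nu$ consist of at most $n$ atoms on $\mathbb T^{d+1}$. Then $N_h(\nu)\lesssim n^kX$, where*

$$X^2=h^{d+1}\sum_{(\eta,\tau)\in\mathcal C}\langle h\eta\rangle^{-4d}\langle h\tau\rangle^{-2k}|\widehat\nu(\eta,\tau)|^2 .$$

*Proof.* Dilate by $1/h$. Then $\nu$ is a periodic measure on $\mathbb R^{d+1}$, the cubes have unit side, and $P_h$ becomes $P=P_1$. By Parseval's identity,

$$P\nu=(1-\Delta_y)^d(1+\partial_s)^kE,$$

where the $L^2$ norm of $E$ over one period is $\mathcal O(X)$.

Let $q_Q$ be the number of atoms in $5Q$. If $q_Q=0$, then $S_Q=0$. Otherwise, choose $w(s)$ by (4.2) for the $s$-coordinates of these atoms. For $\phi\in C_c^\infty(5Q)$,

$$\langle\nu,\phi\rangle=\langle\nu,\phi w\rangle=\langle P\nu,\phi w\rangle+\langle\nu,(1-P)(\phi w)\rangle .$$

The first term is at most $C(q_Q/\zeta)^k\|\phi\|_{C^{2d+k}}\|E\|_{L^2(5Q)}$.

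For the second term, center $Q$ at the origin and integrate by parts in $y$ only. Every derivative of $\widehat{\phi w}$ is then $\mathcal O(\zeta\|\phi\|_{C^l}\langle\eta\rangle^{-l})$. The symbol of $1-P$ has bounded derivatives and is supported where $|\tau|\lesssim\langle\eta\rangle$. Taking $l=m+d+2$ gives, for every $B$,

$$|\partial^\alpha(1-P)(\phi w)(z)|\lesssim\zeta\|\phi\|_{C^{m+d+2}}\langle z\rangle^{-B},\qquad|\alpha|\le m .$$

The second term is therefore at most $C\zeta\|\phi\|_{C^{m+d+2}}S_Q^*$, where

$$S_Q^*=\sum_{Q'}\langle\operatorname{dist}(Q,Q')\rangle^{-B}S_{Q'} .$$

Now let $\phi$ be admissible for $S_Q$. Apply these two bounds to each $\phi_j$ in (4.3), with $\zeta2^{-j(d+3)}$ in place of $\zeta$. By the choice of $m$, both series converge, and

$$S_Q\le C\zeta^{-k}q_Q^k\|E\|_{L^2(5Q)}+C\zeta S_Q^* .$$

Choose $B>(d+1)/p$, take $p$-th powers, and sum over one period. The sum $\sum S_Q^p$ is finite, so a small fixed $\zeta$ absorbs the last term. Since $kp+p/2=1$, Hölder's inequality gives

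$$\sum S_Q^p\lesssim\Big(\sum q_Q\Big)^{kp}\Big(\sum\|E\|_{L^2(5Q)}^2\Big)^{p/2}\lesssim(n^kX)^p .$$

This is the claim. ∎

*Proof of Theorem 4.1.* Use a partition of unity for $\chi$, followed by a rigid motion and a dilation of $x$. We may then assume that $B_2\subset\Omega'$ and $\operatorname{supp}\chi\subset O\cap\{\omega_d>\frac12\}$. We may also take $h$ as in Lemma 4.3. Then $N_h(\chi\mu_v)\lesssim N_h(\nu_{x_0})$ for every $x_0$.

We have $\langle h\tau\rangle\ge h\langle\tau\rangle$ and $\sum_\eta\langle h\eta\rangle^{-4d}\lesssim h^{-d}$. By (4.1), the average of $X^2$ over $x_0$ is $\mathcal O(h^{1-2k}\|\partial_dv\|^2_{L^2(B_2)})$. Apply Lemma 4.3 at a point where $X^2$ does not exceed its average. ∎

### 4.3. A Weighted Count of Neurons

On a convex boundary, neurons that cross the layer steeply must be counted with a small weight.

**Lemma 4.4.** *There is an integer $M=M(d,k)\ge k$ with the following property. For $g\in C_c^\infty(O)$ and $\zeta>0$, there is a constant $C$ such that every network $v$ and every $u\in C^{m_0}(\overline{B_2})$ satisfy*

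$$|\langle\mu_v,\omega_d^{M+1}g\rangle|\le Cn_*^k\|\partial_d(u-v)\|_{L^2(B_2)}+\zeta\|u\|_{C^{m_0}},\qquad n_*=\sum_j|\omega_{j,d}|^{2d}.$$

*Proof.* Put $e=\|\partial_d(u-v)\|_{L^2(B_2)}$. By (4.1), choose $x_0$ with

$$\sum_{\mathcal C}\langle\eta\rangle^{-4d}\langle\tau\rangle^{-2k}|K_{\eta\tau}*\partial_d(v-u)(x_0)|^2\lesssim e^2 .$$

Let $\nu=\nu_{x_0}$ and $\beta=2\cos y_d$. It suffices to bound

$$S=\sup\{|\langle\beta^M\nu,\phi\rangle|:\|\phi\|_{C^m(\mathbb T^{d+1})}\le1\}.$$

Let $\phi$ be smooth and supported where $|\beta|\asymp h$. This set contains $q\lesssim h^{-2d}n_*$ atoms. Choose $w$ for them by (4.2), and take $A=d+2k+M$ in $P_h$. Then

$$\langle\beta^M\nu,\phi\rangle=\langle\nu,\psi\rangle+\langle\beta^M\nu,(1-P_h)(\phi w)\rangle,\qquad\psi=\beta^MP_h(\phi w),$$

and $\psi$ has spectrum in $\mathcal C$. As before, $|\widehat{\phi w}|\lesssim\zeta\|\phi\|_{C^l}\langle\eta\rangle^{-l}$. The same bound holds for $\widehat\psi$, and

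$$\|(1-P_h)(\phi w)\|_{C^m}\lesssim\zeta h^{-m-1}\|\phi\|_{C^{m+d+2}}.$$

The $l$-th differences of the symbol of $P_h$ are $\mathcal O(h^l)$, and $|\beta|=|1+e^{2\mathrm iy_d}|$. Commuting $P_h$ with powers of $1+e^{2\mathrm iy_d}$ therefore gives $\|\beta^lP_hf\|_{L^2}\lesssim h^l\|f\|_{L^2}$ for $f$ supported where $|\beta|\lesssim h$. By Leibniz's rule,

$$\|(1-\Delta_y)^d(1-\partial_s)^k\psi\|_{L^2}\lesssim h^{M-2d}(q/\zeta)^k\|\phi\|_{C^{2d+k}}.$$

On $\mathcal C$, split $\widehat\nu$ according to $v=(v-u)+u$. Use the Cauchy–Schwarz inequality for the first part and the second estimate in (4.1) for the other. This gives

$$|\langle\beta^M\nu,\phi\rangle|\lesssim h^{M-2d-2dk}\zeta^{-k}n_*^k\,e\,\|\phi\|_{C^{2d+k}}+\zeta h^{-m-1}\|\phi\|_{C^{m+d+2}}\big(S+\|u\|_{C^{m_0}}\big).$$

For a general $\phi$ with $\|\phi\|_{C^m}\le1$, apply (4.3) and a dyadic partition of unity in $|\beta|$. Atoms with $\beta=0$ contribute nothing. The piece with indices $(j,h)$ has $C^l$ norm $\mathcal O(2^{j(l-m)}h^{-l})$. For this piece, replace $\zeta$ by $\zeta2^{-j(d+3)}h^{2m+d+4}$. If $M$ is large, both double series converge, and

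$$S\le C\zeta^{-k}n_*^ke+C\zeta\big(S+\|u\|_{C^{m_0}}\big).$$

Since $S$ is finite, a small $\zeta$ proves the lemma. ∎

## 5. Lower Bounds

This section tests the error against thin slabs tangent to $\Gamma$.

Take a chart in which $H=\nabla^2\varphi(0)$ is diagonal, positive in $y'$ and negative in $y''$. Such a chart exists in cases (b) and (c), with $d_-=0$ in (c).

In case (a), center the chart at a point of $\Gamma$ farthest from a fixed point, so that $H$ is definite. Replacing $\rho$ by $-\rho$ preserves Definition 2.1, after $W_\varepsilon(x,-\infty)$ is moved into $s_\varepsilon$. We may therefore assume that $d_-=d-1$.

For small $r_0$, the side $t>\varphi(y)$ of the chart lies in $\Omega$, and

$$\varphi(y)-\ell_z(y)\le C_1|y'-z'|^2-c_1|y''-z''|^2,\qquad C_1,c_1>0. \tag{5.1}$$

For a small $r_1>0$, let

$$\Theta=\{\theta\in\sqrt\varepsilon\,\mathbb Z^{d_+}\times\varepsilon\,\mathbb Z^{d_-}:|\theta|\le r_1\},\qquad N=\#\Theta\asymp\varepsilon^{-d_+/2-d_-}.$$

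Put $z_\theta=(\nabla\varphi)^{-1}(\theta)$, $\ell_\theta=\ell_{z_\theta}$, and $\lambda_0=\lambda(0)$. Define

$$D(\Delta)=1+|\Delta'|/\sqrt\varepsilon+|\Delta''|/\varepsilon .$$

For $\omega=(\omega_y,\omega_d)$ with $\frac12\le|\omega|\le2$,

$$\sum_{\theta\in\Theta}D(\omega_y+\omega_d\theta)^{-2d}\lesssim1. \tag{5.2}$$

If $|\omega_d|\ge\frac18$, this is a convergent lattice sum. Otherwise $|\omega_y+\omega_d\theta|\ge\frac14$, and every term is $\mathcal O(\varepsilon^d)$.

### 5.1. Points with a Concave Direction

**Proposition 5.1.** *If $d_-\ge1$, then for small $\varepsilon$ and all $v\in\mathcal M_n$,*

$$\varepsilon^{1/2}|u_\varepsilon-v|_1\gtrsim\min\{1,(n\varepsilon^{\kappa(d_-)})^{-k}\}.$$

*Proof.* Every hyperplane through the origin meets $\Omega\setminus\Gamma$. For the tangent hyperplane, this uses $d_-\ge1$. By compactness, after reducing $r_0$, there are $\Omega'\Subset\Omega\setminus\Gamma$ and a cutoff $\chi$ as in Theorem 4.1, with $\chi=1$ on all hyperplanes that meet the chart.

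Let $a\ge0$ denote smooth bumps supported in the unit ball and equal to one near zero. Let $M=m+k+d(2k+1)$ and $\Psi\in C_c^\infty((C_1,\infty))$. Define

$$\Phi_\theta=a\Big(\frac{y'-z_\theta'}{\sqrt\varepsilon}\Big)\,a\Big(\frac{y''}{r_0}\Big)\,\Psi^{(M)}\Big(\frac{t-\ell_\theta(y)}\varepsilon\Big),\qquad L_\theta(f)=\int\Phi_\theta\,\partial_tf\,dx .$$

By (5.1), $\Phi_\theta$ is supported in $\Omega$.

*Step 1: the layer.* By the vanishing moments, a function bounded in $C^{m_0}$ contributes $\mathcal O(\varepsilon^d)$ to $L_\theta$. For the term $W_\varepsilon$, substitute $y=z_\theta+\sqrt\varepsilon\,Y$ and $t=\ell_\theta(y)+\varepsilon T$. Inequality (5.1) permits dominated convergence. As $(\varepsilon,\theta)\to0$,

$$\varepsilon^{-(d-1)/2}L_\theta(u_\varepsilon)\to\int\Psi^{(M)}F\,dT,\qquad F(T)=\lambda_0\int a(Y')\,V_0\big(0,\lambda_0(T-\tfrac12Y^THY)\big)\,dY.$$

On $(C_1,\infty)$, $F$ has no zero and tends to zero at infinity, so it is not a polynomial. Choose $\Psi$ so that the limit is nonzero. For small $r_1$ and $\varepsilon$,

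$$|L_\theta(u_\varepsilon)|\gtrsim\varepsilon^{(d-1)/2}\qquad(\theta\in\Theta). \tag{5.3}$$

*Step 2: the error.* In $\int\Phi_\theta\Phi_{\tilde\theta}$, integrate first in $t$ and then by parts $M$ times in $y$. The result is $\mathcal O(\varepsilon^{1+d_+/2}D(\theta-\tilde\theta)^{-M})$. Schur's test gives

$$\sum_\theta|L_\theta(f)|^2\lesssim\varepsilon^{1+d_+/2}|f|_1^2\asymp N\varepsilon^{d-1}\cdot\varepsilon|f|_1^2. \tag{5.4}$$

*Step 3: networks.* Let $g_\theta(\omega,b)=L_\theta(\sigma_k(\omega\cdot x-b))$. Since $L_\theta$ annihilates polynomials of degree $k$, we have $L_\theta(v)=\frac12\langle\chi\mu_v,g_\theta\rangle$. We claim that, for $|\alpha|\le m$ and $\frac12\le|\omega|\le2$,

$$|\partial^\alpha g_\theta|\lesssim\varepsilon^{k+d_+/2-|\alpha|}\,D(\omega_y+\omega_d\theta)^{-2d/p}.$$

To see this, put $\Delta=\omega_y+\omega_d\theta$ and use the variables $Z=(Y',y'',T)$. Then $dx=\varepsilon^{1+d_+/2}dZ$ and

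$$\omega\cdot x-b=\varepsilon(\Xi\cdot Z+\text{const}),\qquad\Xi=(\Delta'/\sqrt\varepsilon,\ \Delta''/\varepsilon,\ \omega_d),\qquad|\Xi|\gtrsim D(\Delta).$$

The derivative $\partial^\alpha g_\theta$ is a bounded combination of integrals of $\sigma_{k-1}^{(l)}(\omega\cdot x-b)\,x^{\alpha'}\Phi_\theta$, with $|\alpha'|\le l\le|\alpha|$. Here $x^{\alpha'}\Phi_\theta=\partial_T^{M-m}\widetilde\Phi$, with $\widetilde\Phi$ in a bounded subset of $C_c^\infty$.

Move these $M-m$ derivatives onto the ridge function. This produces $\delta^{(M-m-k+l)}(\Xi\cdot Z+\text{const})$, whose pairing with $\widetilde\Phi$ is $\mathcal O(|\Xi|^{-(M-m-k)})$. Since $M-m-k=2d/p$, the claim follows.

Expand $g_\theta$ in a partition of unity of side $\varepsilon$. Using $p<1$, (5.2) and Theorem 4.1, we obtain

$$\Big(\sum_\theta|L_\theta(v)|^p\Big)^{1/p}\lesssim\varepsilon^{k+d_+/2}N_\varepsilon(\chi\mu_v)\lesssim n^k\varepsilon^{(1+d_+)/2}\|\nabla v\|_{L^2(\Omega')}. \tag{5.5}$$

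*Step 4: conclusion.* Let $s$ be the product of $u_\varepsilon$ with a cutoff that equals one on $\Omega'$ and vanishes near $\Gamma$. It is bounded in $C^{m_0}$, so (5.3) also holds for $u_\varepsilon-s$. By Lemma 3.1, some $v_s\in\mathcal M_n$ has $|s-v_s|_1\lesssim n^{-k}$. Put $\tilde v=v-v_s\in\mathcal M_{2n}$. Then

$$\|\nabla\tilde v\|_{L^2(\Omega')}\le|u_\varepsilon-s-\tilde v|_1\le|u_\varepsilon-v|_1+Cn^{-k}.$$

We may assume that $\varepsilon^{1/2}|u_\varepsilon-v|_1$ is below a small constant. By (5.3) and (5.4), at least half of the $\theta$ then satisfy $|L_\theta(\tilde v)|\gtrsim\varepsilon^{(d-1)/2}$. Applying (5.5) to $\tilde v$ gives

$$N^{k+1/2}\varepsilon^{(d-1)/2}\lesssim\varepsilon^{(1+d_+)/2}\big(n^k|u_\varepsilon-v|_1+1\big).$$

Equivalently,

$$\varepsilon^{-k\kappa(d_-)}\lesssim n^k\varepsilon^{1/2}|u_\varepsilon-v|_1+\varepsilon^{1/2}.$$

The last term is absorbed for small $\varepsilon$. ∎

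### 5.2. Convex Points

**Proposition 5.2.** *If $d_-=0$, then for small $\varepsilon$ and all $v\in\mathcal M_n$,*

$$\varepsilon^{1/2}|u_\varepsilon-v|_1\gtrsim\big(1+n\varepsilon^{(d-1)/2}\big)^{-k}.$$

*Proof.* Let $M$ be as in Lemma 4.4. The function $V_0(0,\cdot)$ is not a polynomial on any half-line $(T,\infty)$. Choose $T_0>4C_1+2$ with $\partial_T^MV_0(0,\lambda_0T_0)\ne0$. For $\theta\in\Theta$, introduce $Z=(Y,T)\in B_2$ by

$$y=z_\theta+\sqrt\varepsilon\,Y,\qquad t=\ell_\theta(y)+\varepsilon(T_0+T).$$

The images of $B_2$ lie in $\Omega$ and have bounded overlap. Let $u^\theta$ and $v^\theta$ be $u_\varepsilon$ and $v$ in these variables, and set $e_\theta=\|\partial_T(u^\theta-v^\theta)\|_{L^2(B_2)}$. Then

$$\sum_\theta e_\theta^2\lesssim N\varepsilon|u_\varepsilon-v|_1^2 .$$

A neuron with normal $\omega$ acquires a unit normal whose last component is $\mathcal O(D(\omega_y+\omega_d\theta)^{-1})$. Let $n_\theta$ be the weighted count $n_*$ of $v^\theta$. By (5.2), $\sum_\theta n_\theta\lesssim n$.

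The functions $u^\theta$ are bounded in $C^{m_0}(B_2)$. As $(\varepsilon,\theta)\to0$,

$$\partial_Tu^\theta\to\lambda_0V_0\big(0,\lambda_0(T_0+T-\tfrac12Y^THY)\big)\quad\text{uniformly on }B_2 .$$

So there is $\Phi\in C_c^\infty(B_{1/8})$ such that $L(f)=\int\partial_Tf\,\partial_T^M\Phi\,dZ$ satisfies $|L(u^\theta)|\ge c>0$, once $r_1$ and $\varepsilon$ are small. Moreover,

$$L\big(\sigma_k(\omega\cdot Z-b)\big)=(-1)^M\omega_d^{M+1}\int\delta^{(M-k)}(\omega\cdot Z-b)\,\Phi\,dZ .$$

For $|\omega|=1$, the last integral agrees with a function in $C_c^\infty(O)$. Lemma 4.4 with a small $\zeta$ gives $|L(v^\theta)|\le Cn_\theta^ke_\theta+c/2$. Also $|L(u^\theta-v^\theta)|\lesssim e_\theta$. Hence $e_\theta\gtrsim(1+n_\theta)^{-k}$.

By Jensen's inequality, $\sum_\theta e_\theta^2\gtrsim N(1+n/N)^{-2k}$. Since $N\asymp\varepsilon^{-(d-1)/2}$, the proposition follows. ∎

This completes the proof of Theorem 2.3.

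## 6. Discussion and Conclusion

The $\varepsilon$-independent accuracy observed in [2] does not extend to smooth closed layers in dimension $d\ge2$. Under the assumptions of Theorem 2.3, a small relative error $\mathrm{tol}$ requires, and is achieved by, a width comparable to $\varepsilon^{-\kappa}\,\mathrm{tol}^{-1/k}$. No training method can lower this order.

The extreme exponents have familiar counterparts. On a positively curved boundary, $\varepsilon^{-\kappa}$ counts the anisotropic boxes of width $\sqrt\varepsilon$ and thickness $\varepsilon$ that cover the layer. For an interior layer, it counts isotropic cells of diameter $\varepsilon$. The intermediate exponents depend on the activation: for a solid torus in $\mathbb R^3$, $\kappa=\frac32+\frac1{4k}$.

The results concern best approximation and the infimum of the Ritz energy. They do not show that an iterative solver attains it. The exact exponent is also left open for boundaries that satisfy neither (b) nor (c), such as convex boundaries with flat points. Every bounded smooth domain has a boundary point with positive principal curvatures, so Propositions 5.2 and 3.3 still give a lower bound with $\kappa=(d-1)/2$ and an upper bound with $\kappa=d-1$.

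## Appendix A. Ridge Expansions on a Paraboloid

This appendix proves Lemma 3.4. After a translation and a dilation, $\mathcal P=\{T\ge|Y'|^2+2\}$. Define the *cost* of a series $\sum_jF_j(Y'',T+\theta_j\cdot Y')$ as $\sum_j\langle\theta_j\rangle\|F_j\|_{(M)}^{1/M}$. It suffices to find an expansion of bounded cost, because sorting its terms then gives the stated decay.

### A.1. An Approximate Expansion

Multiply $f$ by a cutoff that vanishes for $T\le0$ and equals one for $T\ge1$. Seeley [16] constructed numbers $a_j$ such that, for every integer $l\ge0$,

$$\sum_{j\ge0}|a_j|2^{jl}<\infty,\qquad\sum_{j\ge0}a_j(-2^j)^l=1 .$$

Subtract $\sum_ja_j2^{-j}f(Y,-2^{-j}T)$ from $f$. These two operations are bounded in every norm $\|\cdot\|_{(l)}$, leave $f$ unchanged for $T\ge1$, and make all its $T$-moments vanish.

The Fourier transform $\widehat f(\xi,Y'',\tau)$ in $(Y',T)$ now vanishes to infinite order at $\tau=0$. Define $F(\theta,Y'',T)$ through its Fourier transform in $T$:

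$$\widehat F(\theta,Y'',\tau)=(|\tau|/2\pi)^{d_+}\,\widehat f(\tau\theta,Y'',\tau).$$

Use Taylor's theorem at $\tau=0$ and the inequality $\langle\theta\rangle\le\langle\tau\theta\rangle/\min\{1,|\tau|\}$. They give $\|F\|_{(l)}\le C_l\|f\|_{(Al)}$ for $l\ge1$, with $A$ independent of $l$. All $T$-moments of $F$ vanish, and Fourier inversion gives

$$f(Y,T)=\int F(\theta,Y'',T+\theta\cdot Y')\,d\theta .$$

For $R\ge1$, replace this integral by its Riemann sum on $R^{-1}\mathbb Z^{d_+}$. The cost is at most $CR^{d_+}\|F\|_{(M(d+2))}^{1/M}$.

On $\{T\ge|Y'|^2+1\}$, we have

$$1+|\theta|+|T+\theta\cdot Y'|\gtrsim\sqrt T\ge\langle Y'\rangle,$$

since $|\theta|\le\sqrt T/2$ implies $|\theta\cdot Y'|\le T/2$. The decay of $F$ thus absorbs every power of $Y$, $T$ and $\theta$ arising from differentiation or from the weights. Apply Poisson summation with $l+d_+$ derivatives in $\theta$, and cut off the error outside this set. On $\mathcal P$, the error then equals a function $f^R\in\mathcal S$ with

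$$\|f^R\|_{(l)}\le C_lR^{-l}\|f\|_{(A'l)}\qquad(l\ge1), \tag{A.1}$$

where $A'$ is independent of $l$.

### A.2. Iteration

The Hermite functions $H_\alpha$ satisfy $\|H_\alpha\|_{(A'l)}\le C_l\langle\alpha\rangle^{A''l}$, with $A''$ independent of $l$. Apply the construction above to $H_\alpha$, with $R=R_0\langle\alpha\rangle^{A''}$. The cost is at most $CR_0^{d_+}\langle\alpha\rangle^B$, with $B$ independent of $R_0$. By (A.1), the remainder has $\|\cdot\|_{(l)}$-norm at most $C_lR_0^{-l}$, uniformly in $\alpha$.

For $f=\sum f_\alpha H_\alpha$, put

$$|f|_*=\sum_\alpha\langle\alpha\rangle^B|f_\alpha|^{1/M}.$$

This quantity is subadditive, and $|f|_*\lesssim\|f\|_{(l)}^{1/M}$ for some $l$. Choose $R_0$ so that the remainder of every $H_\alpha$ has $|\cdot|_*\le\frac12$.

Then every $f$ with $|f|_*<\infty$ equals, on $\mathcal P$, a series of cost $\mathcal O(|f|_*)$ plus a function $f_1$ with $|f_1|_*\le\frac12|f|_*$. Iterate. The costs form a geometric series. The remainders tend to zero uniformly, because the $H_\alpha$ are uniformly bounded. ∎

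## References

[1] Z. Cai, A. Doktorova, R. D. Falgout, and C. Herrera, *Efficient shallow Ritz method for 1D diffusion problems*, arXiv:2404.17750.

[2] Z. Cai, A. Doktorova, R. D. Falgout, and C. Herrera, *Efficient shallow Ritz method for 1D diffusion-reaction problems*, arXiv:2407.01496.

[3] Z. Cai and C. Herrera, *Efficient shallow Ritz method for semi-linear diffusion-reaction and Allen–Cahn equations*, arXiv:2610.17553.

[4] E. J. Candès, *Ridgelets: Theory and Applications*, PhD thesis, Stanford University, 1998.

[5] P. R. Edholm and G. T. Herman, *Linograms in image reconstruction from projections*, IEEE Trans. Med. Imaging, 6 (1987).

[6] R. Eldan and O. Shamir, *The power of depth for feedforward neural networks*, COLT, 2016.

[7] V. N. Konovalov, D. Leviatan, and V. E. Maiorov, *Approximation by polynomials and ridge functions of classes of s-monotone radial functions*, J. Approx. Theory, 152 (2008).

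[8] Y. Liu, T. Mao, and J. Xu, *Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains*, arXiv:2611.13952.

[9] B. F. Logan and L. A. Shepp, *Optimal reconstruction of a function from its projections*, Duke Math. J., 42 (1975).

[10] T. Mao, J. W. Siegel, and J. Xu, *Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform*, arXiv:2408.10996.

[11] D. Ludwig, *The Radon transform on Euclidean space*, Comm. Pure Appl. Math., 19 (1966).

[12] K. I. Oskolkov, *Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas*, Proc. Steklov Inst. Math., 219 (1997).

[13] P. P. Petrushev, *Direct and converse theorems for spline and rational approximation and Besov spaces*, Lecture Notes in Math. 1302, Springer, 1988.

[14] F. Rohner, Ch. Schwab, and C. Xenophontos, *Neural networks for singular perturbations – finite regularity*, arXiv:2605.14459.

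[15] A. Seeger, C. D. Sogge, and E. M. Stein, *Regularity properties of Fourier integral operators*, Ann. of Math., 134 (1991).

[16] R. T. Seeley, *Extension of $C^\infty$ functions defined in a half space*, Proc. Amer. Math. Soc., 15 (1964).

[17] J. W. Siegel and J. Xu, *High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions*, Appl. Comput. Harmon. Anal., 58 (2022).

[18] J. W. Siegel and J. Xu, *Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks*, Found. Comput. Math., 24 (2024).

[19] M. I. Vishik and L. A. Lyusternik, *Regular degeneration and boundary layer for linear differential equations with small parameter*, Uspekhi Mat. Nauk, 12 (1957).

[20] Y. Wang, *Sharp approximation rates for shallow ReLU neural networks on critical Besov classes*, arXiv:2609.06418.

[21] J.-Q. Yang and L. Shi, *Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints*, arXiv:2610.36854.
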